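# HOW MUCH CAN A REWRITING TEACH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deleting or reordering parts of a document can raise its epiplexity, the amount of structure that a computationally bounded learner stores about it. This is known for a few particular instructions, with logarithmic gains. We ask how much structure an arbitrary instruction can create, and find that the answer is a count. Call a token *displaced* if the instruction removes more than $w$ tokens from its context or adds more than $w$. For documents of $n$ bits, we prove an unconditional data processing inequality: once a source has nothing more to teach, rewriting it adds at most one bit per displaced token, with $w=\lceil\log n\rceil$ and up to lower-order terms. Assuming one-way functions, every instruction attains one bit per displaced token on some source of constant epiplexity, with $w=n^\delta$ for any $\delta>0$. Subexponential hardness lowers this threshold to $\operatorname{polylog} n$. Both bounds hold for a single document and for corpora of any polynomial size.

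## 1 INTRODUCTION

Rewritten text has become a common ingredient of pretraining corpora (Maini et al., 2024). To explain its value, Park et al. (2026) introduce a minimal model in which an instruction selects fields of a document and lists them in a new order. They show that deleting a seed field, or moving it to the end, can raise epiplexity (Finzi et al., 2026) from a constant to at least logarithmic in the document length. Thus even a very simple rewriter can give a learner something new to learn.

These examples do not let us compare instructions. Swapping every pair of adjacent tokens changes all positions of a document, while deleting its opening lines leaves nearly all of it intact. Existing theory does not say which can teach more, or whether either is useless. We therefore ask: *Given only the instruction, how much structure can a rewriting create?*

We call this quantity the **capacity of the instruction**. It is the largest epiplexity per document that the instruction produces from a source with no structure left to learn. Let $D_w(I)$ count the tokens whose context loses more than $w$ tokens, or gains more than $w$ tokens, under instruction $I$. Assuming one-way functions, we prove for each fixed $\delta>0$ and every $I$ that

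$$D_{n^\delta}(I)-o(n)\;\le\;\mathsf{Cap}(I)\;\le\;D_{\lceil\log n\rceil}(I)+o(n).\tag{1}$$

Our contributions are:

- We prove a data processing inequality for epiplexity under deletion and reordering, with no cryptographic assumption (Theorem 4.2). Its multiplicative constant is optimal (Proposition 6.2).
- We construct, for every instruction, a source on which almost every displaced token yields one bit (Theorem 5.1). Gaining context turns out to be worth as much as losing it, and doing both is worth no more.
- We determine the capacity of common rewritings. Local shuffles have capacity $o(n)$, whereas deleting a short opening span has capacity $n-o(n)$ (Section 6).

## 2 RELATED WORK

**Epiplexity and rewriting.** Finzi et al. (2026) define epiplexity and use one-way functions to construct distributions on which it is $\Omega(\log n)$. They also show that time-bounded entropy depends on the order of two blocks. Noguer i Alonso (2026) gives an example in which shuffling destroys learnable structure. Closest to our work are Propositions 5.1 and 5.2 of Park et al. (2026), which establish logarithmic gaps for one deletion and one reordering. We adopt their rewriting model and their use of Kraft's inequality to keep the source epiplexity constant. We know of no earlier upper or lower bound for general instructions.

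**Order in autoregressive models.** Prediction difficulty depends on generation order, both empirically (Papadopoulos et al., 2024) and on specially constructed distributions (Kim et al., 2025). The same effect underlies next-block pseudoentropy (Haitner et al., 2013). Snæbjarnarson et al. (2026) evaluate transformed language models by summing over source prefixes. We use such a sum after modifying the model so that the sum stays short.

**Cryptographic tools.** Our construction borrows three ideas. Extracting a short key from a long, partly known one is standard in leakage-resilient cryptography (Hazay et al., 2013; Bellare et al., 2016). Collecting randomness in separate pools at geometric scales comes from the Fortuna generator (Ferguson & Schneier, 2003; Dodis et al., 2014). Chains in which later keys reveal earlier ones are known as key regression (Fu et al., 2006).

## 3 PRELIMINARIES

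We write $[n]=\{0,\dots,n-1\}$ and $d=\lceil\log n\rceil$, with binary logarithms.

**Instructions.** A source is a random document $\mathbf x\in\{0,1\}^n$. Tokens are bits, so a longer field occupies consecutive positions. An instruction is a list $I=(i_1,\dots,i_m)$ of distinct positions, and

$$\mathsf{rewrite}(\mathbf x,I)=(x_{i_1},\dots,x_{i_m}).$$

This is the model of Park et al. (2026) with the fixed key and template symbols, and repeated copies of a value, left out. For $i=i_t$, define

$$\mathsf{lost}(i)=\{j:j<i\}\setminus\{i_1,\dots,i_{t-1}\},\qquad \mathsf{gained}(i)=\{j:j>i\}\cap\{i_1,\dots,i_{t-1}\}.$$

A position $i\in I$ is *$w$-displaced* if either set has more than $w$ elements. The number of such positions is $D_w(I)$.

**Causal models.** A $T$-time model is a program that receives $(n,I)$ and a prefix, and returns a rational probability for the next token within $T$ steps. Models of the source and of the rewrite receive the same $(n,I)$. Programs belong to a prefix-free code independent of $n$, with two usual properties. Hard-coding $s$ bits costs $s+O(\log s)$. A fixed routine can call given programs with constant extra length and polynomial slowdown.

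**Epiplexity.** Let $H(p;\mathbf x)=\mathbb E[-\log p(\mathbf x)]$, and let $H_E(p;\mathbf x)$ be the part of this loss incurred at positions in $E$. The two-part codelength of a corpus of $N$ documents is

$$L_N(p;\mathbf x)=|p|+N\,H(p;\mathbf x).$$

The epiplexity $S_{N,T}(\mathbf x)$ is the length of a $T$-time model minimizing $L_N$. Our bounds hold for every choice of minimizer. Park et al. (2026) study $N=1$.

**Exhausted sources.** A rewriting should get no credit for structure that more data or more computation would have revealed anyway. We call $\mathbf x$ *$C$-exhausted at $(N',T')$* if $S_{N',T'}(\mathbf x)\le C$ and some $n^C$-time model $p$ with $|p|\le C$ comes within $C$ bits of the minimum of $L_{N'}$ over $T'$-time models.

We use $N'=KN$ for an integer margin $K$. For $K\ge2$ and $n^C\le T\le T'$, an exhausted source also has $S_{N,T}(\mathbf x)\le3C$. Indeed, a minimizer $q$ satisfies $|q|\le C+N(H(p;\mathbf x)-H(q;\mathbf x))\le C+(|q|+C)/K$.

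## 4 LIMITS OF REWRITING

We first bound what an instruction can create. The argument rests on one observation:

> *A model can be carried over to a new token order at the price of giving up on the tokens that lose much of their context.*

**Changing the order of a model.** For an ordering $\sigma$ of $[n]$, let $\sigma_{<i}$ be the set of positions that precede $i$. Below, $c$ is a sufficiently large constant depending only on the programming language, and $w\ge1$ is an integer.

**Proposition 4.1.** *Let $\sigma,\tau$ be given orderings and $p$ a $T$-time model in order $\sigma$. Set $A=\{i:|\sigma_{<i}\setminus\tau_{<i}|>w\}$. There is a $(2^wnT)^c$-time model $\tilde p$ in order $\tau$, of length $|p|+O(w)$, that predicts a fair coin at every position of $A$. On every document, its total loss outside $A$ equals that of $p$.*

Appendix B.1 contains the proof. After the predictions on $A$ are replaced by coins, every marginal needed in the new order is a sum over at most $w$ unseen tokens.

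**A data processing inequality.** Applying this conversion in both directions bounds epiplexity itself.

**Theorem 4.2.** *Let $K\ge2$, $T\ge(2^wnT_0)^c$ and $T'\ge(2^wnT)^c$. Suppose that a $T_0$-time model $p$ comes within $\Delta$ bits of minimizing $L_{KN}(\cdot\,;\mathbf x)$ over $T'$-time models. Then*

$$\Big(1-\frac1K\Big)\,S_{N,T}(\mathsf{rewrite}(\mathbf x,I))\;\le\;|p|+\frac{\Delta}{K}+N\big(D_w(I)+O(w)\big).\tag{2}$$

*The implied constant does not depend on the source, the instruction or any parameter.*

The proof is in Appendix B.2. If $p$ is itself a minimizer, the right side is $S_{KN,T'}(\mathbf x)+N(D_w(I)+O(w))$.

The idea is that an improvement on the undisplaced tokens of the rewrite can be carried back to the source, where $p$ would already have exploited it. A larger model must therefore pay for itself on the displaced tokens. Two separate conversions would charge twice for a token that both loses and gains context. We avoid this by keeping the predictions of $p$ at those tokens on the way back.

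## 5 ATTAINING THE LIMIT

We now show that each displaced token can be made to yield a bit, however the instruction scatters the document.

> *Lost context can hide a key that the source disclosed, and gained context can supply a hint that the source withheld.*

**Setup.** We assume a pseudorandom generator with seed length $\kappa=\kappa(n)=o(n)$ that fools circuits of size $\operatorname{poly}(n)$, as specified in Appendix A. Nonuniformly secure one-way functions allow $\kappa=\lceil n^\gamma\rceil$ for arbitrarily small $\gamma>0$. Subexponentially secure ones allow $\kappa=\operatorname{polylog}n$. Fix an efficiently computable integer $K=K(n)\ge3$ and put

$$W=8\kappa^2d^2K^4.$$

**Theorem 5.1.** *There is a constant $C$ with the following property. Let $N=N(n)$ be polynomially bounded, $T$ a sufficiently large polynomial, and $T'\ge T$ any polynomial. For all large $n$ and every instruction $I$, some source $\mathbf x$ is $C$-exhausted at $(KN,T')$ and satisfies*

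$$S_{N,T}(\mathsf{rewrite}(\mathbf x,I))\;\ge\;N\Big(D_W(I)-\frac{6n}{K}\Big).\tag{3}$$

We prove this in Appendix B.3. The source reserves a small fraction of its positions for *shares* and *hints*.

**Losing context.** A token that loses context is made a pseudorandom function of earlier shares, so a short program computes it in the source order. After rewriting, it should depend on a key that is entirely missing. The difficulty is that different tokens lose different sets, and a key that is revealed gradually can eventually be found by search. We pool the shares over dyadic intervals, with separate shares for each scale. Almost every token that loses $W$ predecessors then loses a share of every bit of some pool's key.

**Gaining context.** A token that gains context is drawn from a key chain running backward through the document. In the source order, no efficient model can predict it. Enough hints from later positions determine a later key, and hence the token.

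**Forcing a large model.** Shares and hints are masked using a long secret common to all documents. A model that stores the secret predicts both kinds of token in the rewrite, and a slightly shorter model predicts neither. We make the secret almost as long as the total saving. In the source order, no model saves enough to pay for its own length.

## 6 THE CAPACITY OF COMMON REWRITINGS

Two questions remain:

**Q1.** What do the bounds give for familiar instructions? (Section 6.1)

**Q2.** Is the margin $K$ in Theorem 4.2 necessary? (Section 6.2)

### 6.1 DISPLACED TOKENS DETERMINE CAPACITY (Q1)

Take $K=d$ and the constant $C$ of Theorem 5.1. Fix a polynomially bounded $N$, a sufficiently large polynomial $T$, and a polynomial $T'\ge(2n^2T)^c$. Define

$$\mathsf{Cap}(I)=\frac1N\max\big\{S_{N,T}(\mathsf{rewrite}(\mathbf x,I)):\ \mathbf x\text{ is }C\text{-exhausted at }(KN,T')\big\}.$$

**Corollary 6.1.** *With $W=8\kappa^2d^6$, uniformly over all instructions,*

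$$D_W(I)-O(n/\log n)\;\le\;\mathsf{Cap}(I)\;\le\;D_d(I)+O(n/\log n).$$

The lower bound is (3). The upper bound is (2) with $w=d$, $T_0=n^C$ and $|p|,\Delta\le C$. Taking $\kappa=\lceil n^\gamma\rceil$ with $\gamma<\delta/2$ gives (1).

The two counts coincide for every instruction that selects and reorders whole fields longer than $W$. For such an instruction, capacity is the total length of the output fields whose set of preceding fields has changed, up to the stated error. Table 1 lists examples.

Table 1: Capacity up to $O(n/\log n)$, for $W\le n/\log n$. A long span has more than $W$ tokens.

| Instruction | Capacity |
|---|---|
| Keep a prefix | $0$ |
| Shuffle within consecutive windows of $d$ tokens | $0$ |
| Delete or move any $d$ tokens | $0$ |
| Delete a long span | number of tokens after the span |
| Swap two adjacent long spans | total length of the two spans |
| Reverse within consecutive windows of $3W$ tokens | $n$ |

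For seed, input and output fields with lengths in the ratio $1:1:4$, the deletion and reordering instructions of Park et al. (2026) have capacities $5n/6-o(n)$ and $n-o(n)$. The gains previously proved for these instructions were logarithmic.

### 6.2 THE MARGIN IS NECESSARY (Q2)

**Proposition 6.2.** *Fix an integer $K\ge1$, and take the generator and $N,T,T'$ as in Section 5. For all large $n$, there are an instruction $I$ and an $O(1)$-exhausted source $\mathbf x$ at $(KN,T')$ such that, for every $w$,*

$$D_w(I)\le\Big(1-\frac1K\Big)n+O(\kappa),\qquad S_{N,T}(\mathsf{rewrite}(\mathbf x,I))\ge N(n-16\kappa).$$

Appendix B.4 gives the construction, in which a secret falls just short of being worth learning and a small deletion tips the balance. For $K\ge2$, it shows that the factor $1-1/K$ in (2) is optimal. For $K=1$, only $O(\kappa)$ displaced tokens produce nearly maximal epiplexity, so the margin cannot be dropped.

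## 7 CONCLUSION

The structure that a deletion or reordering can create is governed by the number of tokens whose context it substantially changes. This count can be computed from the instruction before any training. Our bounds leave open the contribution of tokens whose context changes by between $\log n$ and $W$ positions, a polylogarithmic range under subexponential hardness. Capacity is also a maximum over sources and concerns optimal models, so it does not guarantee gains on natural text or downstream tasks. Rewritings that insert new content, including fictional ones, lie outside the model studied here.

## A PSEUDORANDOM GENERATORS

**The generator.** Let $\kappa(n)$ and $g:\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}$ be computable in time $\operatorname{poly}(n)$. We assume that every circuit family of size $\operatorname{poly}(n)$ distinguishes the output of $g$ from uniform with negligible advantage, meaning $n^{-\omega(1)}$. This forces $\kappa=\omega(\log n)$. The seed lengths quoted in Section 5 follow from Håstad et al. (1999).

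For a seed $k$, define

$$k_n=k,\qquad (k_j,b_j)=g(k_{j+1})\quad(j=n-1,\dots,0),\qquad G(k)=(b_0,\dots,b_{n-1}).\tag{4}$$

By the standard hybrid argument (Goldreich, 2001, Section 3.3), $G(k)$ is pseudorandom for uniform $k$, and so is each pair $(k_i,b_i)$. The key $k_i$ efficiently determines $k_j$ and $b_j$ for all $j<i$.

For each polynomial size bound, negligible bounds hold uniformly over all circuits of that size. Otherwise the worst circuit at each $n$ would form a successful nonuniform adversary. In particular, the bounds below are uniform over instructions and hard-coded secrets. Binary fields can be constructed in deterministic polynomial time (Shoup, 1990).

**Long secrets.** The *advantage* of a model $q$ at position $i$ of a random string $\mathbf y$ is $\mathbb E[2q(y_i\mid y_{<i})-1]$. The position is *unpredictable* if all models of polynomial length and time have at most negligible advantage there. This property is preserved under computational indistinguishability. Advantage controls loss through

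$$-\log t\ge1-(2t-1)/\ln2.\tag{5}$$

Read $z\in\{0,1\}^\Lambda$ as a polynomial over $\mathbb F_{2^{4\kappa}}$ with coefficients in $\{0,1\}$. For $a=(a_1,a_2)\in\{0,1\}^{8\kappa}$, let $\mathsf{Ext}(z,a)$ be the first $\kappa$ bits of $a_2\,z(a_1)$.

**Lemma A.1.** *Let $\Lambda\ge4\kappa$ and $T$ be polynomially bounded. Let $\mathbf y(a,e)$ be a random string of fixed length at most $n$, whose positions in a set $P$ are unpredictable when $a\in\{0,1\}^{8\kappa}$ and $e\in\{0,1\}^\kappa$ are independent and uniform. Then for at least $3/4$ of all $z\in\{0,1\}^\Lambda$, every $T$-time model $q$ with $|q|\le\Lambda-4\kappa$ satisfies*

$$H_P\big(q;\mathbf y(a,\mathsf{Ext}(z,a))\big)\ge|P|-n^{-\omega(1)}.$$

*Proof.* For uniform $a$, two distinct secrets collide under $\mathsf{Ext}(\cdot,a)$ with probability at most $\Lambda2^{-4\kappa}+2^{-\kappa}$. Also $\Lambda\le2^\kappa$ for large $n$. Suppose $z$ is uniform on a set of size at least $2^{3\kappa}$. The collision probability of $\mathsf{Ext}(z,a)$ given $a$, averaged over $a$, is then at most $2^{-\kappa}(1+2^{1-2\kappa})$. By Cauchy–Schwarz, as in the leftover hash lemma, $(a,\mathsf{Ext}(z,a))$ is within statistical distance $2^{-\kappa}$ of uniform.

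Let $\nu\ge0$ be a negligible bound on the advantage of the models in question when $e$ is uniform. Call $z$ *bad* if one of these models has total advantage on $P$ greater than $n(\nu+2^{1-\kappa})$ when $e=\mathsf{Ext}(z,a)$.

There are at most $2^{\Lambda-4\kappa}$ such models. If more than a quarter of the secrets were bad, one model would witness this for a set of at least $2^{4\kappa-2}\ge2^{3\kappa}$ secrets. By the previous paragraph, its total advantage averaged over that set is at most $n(\nu+2^{1-\kappa})$, a contradiction. For every secret that is not bad, (5) gives the result. □

## B PROOFS

### B.1 PROOF OF PROPOSITION 4.1

*Proof.* Let $\mu$ be the distribution obtained by sampling in order $\sigma$, using fair coins on $A$ and the conditionals of $p$ elsewhere. We compute its marginal on an initial segment $E$ of $\tau$.

If $E\subseteq A$, then $\mu(x_E)=2^{-|E|}$. Otherwise let $j$ be the $\sigma$-last element of $E\setminus A$, and put $F=\sigma_{<j}\cup\{j\}$. The positions in $E\setminus F$ belong to $A$ and are sampled after $F$. They are therefore independent fair coins, independent of $x_F$, and

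$$\mu(x_E)=2^{-|E\setminus F|}\sum_{x_{F\setminus E}}\mu(x_F).\tag{6}$$

Since $\tau_{<j}\cup\{j\}\subseteq E$ and $j\notin A$, we have $|F\setminus E|\le|\sigma_{<j}\setminus\tau_{<j}|\le w$. Each term $\mu(x_F)$ is a product of at most $n$ known conditionals. Thus (6) can be evaluated exactly in time $\operatorname{poly}(2^wnT)$.

Let $\tilde p$ output the ratio of consecutive marginals, or $1/2$ if the denominator vanishes. Its joint distribution is $\mu$, and its description consists of $p$, $w$ and a fixed routine.

Now take $i\in A$ and $E=\tau_{<i}$. If $E\subseteq A$, the ratio at $i$ is $1/2$. Otherwise, adding $i$ to $E$ changes neither $j$ nor $F$. We claim that $i\notin F$. If $i\in F$, then $i$ precedes $j$ in $\sigma$ while $j$ precedes $i$ in $\tau$, so

$$\sigma_{<i}\setminus\tau_{<i}\subseteq\sigma_{<j}\setminus\tau_{<j}.$$

This is impossible because $i\in A$ and $j\notin A$. Hence adding $i$ multiplies (6) by exactly $1/2$.

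Both factorizations of $\mu$ therefore contribute $2^{-|A|}$ on $A$. Their products outside $A$ agree, which is the statement about losses. □

### B.2 PROOF OF THEOREM 4.2

*Proof.* Write $\mathbf y=\mathsf{rewrite}(\mathbf x,I)$, and let $Z$ be the set of deleted positions. Let $\sigma$ be the source order, and let $\tau$ list $I$ followed by $Z$ in decreasing order. Define

$$A=\{i:|\sigma_{<i}\setminus\tau_{<i}|>w\},\qquad B=\{i:|\tau_{<i}\setminus\sigma_{<i}|>w\},\qquad M=A\cap B.$$

A position $j\in Z$ loses exactly the deleted positions below $j$, and gains all positions above $j$. Hence $|Z\setminus A|\le w+1$ and $|Z\setminus B|\le w+1$. Since $D_w(I)=|(A\cup B)\setminus Z|$,

$$|A\setminus Z|+|B\setminus A|\le D_w(I)+w+1.\tag{7}$$

Let $q$ minimize $L_N(\cdot\,;\mathbf y)$ over $T$-time models. Both $p$ and $q$ have finite loss, by comparison with the uniform model.

**Step 1: carry $q$ back to the source.** Extend $q$ by fair coins on $Z$, and apply Proposition 4.1 from $\tau$ to $\sigma$. The resulting model $\tilde q$ is fair on $B$ and satisfies

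$$H_{B^c}(\tilde q;\mathbf x)\le H(q;\mathbf y)+w+1.$$

Let $r$ use the conditionals of $p$ on $M$ and those of $\tilde q$ elsewhere. It is a $T'$-time model of length $|p|+|q|+O(w)$, and

$$H(r;\mathbf x)\le H_M(p;\mathbf x)+|B\setminus A|+H(q;\mathbf y)+w+1.$$

Near-optimality of $p$ gives $H(p;\mathbf x)\le H(r;\mathbf x)+\eta$, where $\eta=(|q|+\Delta+O(w))/(KN)$. Cancelling $H_M(p;\mathbf x)$ and using $M\subseteq A$, we obtain

$$H_{A^c}(p;\mathbf x)\le H_{M^c}(p;\mathbf x)\le H(q;\mathbf y)+|B\setminus A|+w+1+\eta.\tag{8}$$

**Step 2: carry $p$ forward to the rewrite.** Apply Proposition 4.1 to $p$ from $\sigma$ to $\tau$, and stop after the positions of $I$. This gives a $T$-time model $\tilde p$ for $\mathbf y$. Losses at individual positions are nonnegative, so (7) and (8) yield

$$H(\tilde p;\mathbf y)\le|A\setminus Z|+H_{A^c}(p;\mathbf x)\le H(q;\mathbf y)+D_w(I)+2w+2+\eta.$$

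Finally, $L_N(q;\mathbf y)\le L_N(\tilde p;\mathbf y)$ implies

$$|q|\le|p|+O(w)+N\big(D_w(I)+2w+2\big)+\frac{|q|+\Delta+O(w)}{K}.$$

Rearranging gives (2). □

### B.3 PROOF OF THEOREM 5.1

*Proof.* Write $D=D_W(I)$ and $\varepsilon=K^{-2}$. If $D\le6n/K$, the all-zero source suffices. Otherwise $W<n$, so $K\le n$ and $n/K\ge\varepsilon n\ge8\kappa$.

**Layout.** Call the first $8\kappa$ positions of $I$ the *nonce positions*. Some other positions of $[n]$ will each receive one of the $2d\kappa$ labels

$$(\mathsf{share},s,\lambda),\quad(\mathsf{hint},s,\lambda),\qquad 0\le s<d,\quad 1\le\lambda\le\kappa.$$

An *interval of scale $s$* is a set $[t2^s,(t+1)2^s)\cap[n]$ with $t$ an integer, considered together with its scale. Take the intervals of scales $0,\dots,d-1$ that contain a position $i$. Their $d$ siblings in the dyadic tree partition $[n]\setminus\{i\}$. Let $\mathsf{Left}(i)$ and $\mathsf{Right}(i)$ consist of the siblings below and above $i$.

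Given a labeling, call a position $i\in I$

- *locked* if, for some $J\in\mathsf{Left}(i)$ of scale $s$, all $\kappa$ labels $(\mathsf{share},s,\lambda)$ occur in $J\cap\mathsf{lost}(i)$;
- *hinted* if, for some $J\in\mathsf{Right}(i)$ of scale $s$, all $\kappa$ labels $(\mathsf{hint},s,\lambda)$ occur in $J\cap\mathsf{gained}(i)$.

A $W$-displaced position is *missed* if it is neither locked nor hinted.

**Claim 1: from $I$, one can compute in polynomial time a labeling in which the numbers of labeled and missed positions sum to at most $2\varepsilon n$.**

Choose a power of two $R$ with $2d\kappa/\varepsilon\le R<4d\kappa/\varepsilon$. Then $R\le W\le2^d$. Identify the labels with $2d\kappa$ of the $R$ strings of length $\log R$.

Draw $\alpha,\beta\in\mathbb F_{2^d}$ uniformly. Give each non-nonce position $j$ the label, if any, named by the first $\log R$ bits of $\alpha j+\beta$. These strings are uniform and pairwise independent. The expected number of labeled positions is at most $\varepsilon n$.

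Suppose $i$ is $W$-displaced. One of its siblings contains at least $W/d-8\kappa\ge W/(2d)$ non-nonce positions of $\mathsf{lost}(i)$, or that many of $\mathsf{gained}(i)$. The number of these positions carrying a specified label has mean at least $W/(2dR)$, and its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $2dR/W$. A union bound over the $\kappa$ required labels gives

$$\Pr[i\text{ is missed}]\le\frac{2\kappa dR}{W}\le\frac{8\kappa^2d^2}{\varepsilon W}=\varepsilon.$$

Some pair $(\alpha,\beta)$ therefore satisfies the claim. There are at most $4n^2$ pairs, so we can search for the first one that does.

**The source.** Fix this labeling. Let $Q$ be the set of nonce and labeled positions. Let $P_1$ be the set of locked positions outside $Q$, and $P_2$ the set of hinted positions outside $Q\cup P_1$. Put $P=P_1\cup P_2$. Since $3\varepsilon\le1/K$,

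$$|Q|\le n/K,\qquad |P|\ge D-n/K.\tag{9}$$

Set $\rho=\lfloor2\varepsilon n\rfloor$ and $\Lambda=\lfloor N(D-5n/K)\rfloor$, so that $\rho\ge8\kappa$ and $\Lambda\ge4\kappa$. The source has two fixed secrets: a string $z\in\{0,1\}^\Lambda$, and a polynomial $f$ of degree less than $KN$ over $\mathbb F_{2^\rho}$.

To sample a document, draw independent uniform $a\in\{0,1\}^{8\kappa}$ and $k\in\{0,1\}^\kappa$, and form the chain (4) from $k$. Padding $a$ with zeros to obtain a field element, compute

$$u=f(a)\oplus\big(\text{first }\rho\text{ bits of }G(\mathsf{Ext}(z,a))\big).$$

Assign distinct bits $u_j$ of $u$ to the labeled positions $j$, in increasing order. Then fill the document as follows.

1. The nonce positions hold $a$.
2. A share position $j$ holds $u_j$.
3. A position $j$ labeled $(\mathsf{hint},s,\lambda)$ holds $u_j\oplus(k_{\min J})_\lambda$, where $J$ is the interval of scale $s$ containing $j$.
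4. A position $i\in P_1$ holds $\bigoplus_{J\in\mathsf{Left}(i)}G(v_J)_i$. For $J$ of scale $s$, bit $\lambda$ of $v_J\in\{0,1\}^\kappa$ is the XOR of the tokens in $J$ labeled $(\mathsf{share},s,\lambda)$.
5. A position $i\in P_2$ holds $b_i$.
6. Every other position holds $0$.

Each share contributes to exactly one key $v_J$. Define the *ideal document* $\mathbf x^\circ$ by the same rules, but with $u$ uniform and independent of $(a,k)$. Its tokens on $Q$ are independent fair coins, jointly independent of $k$.

**Claim 2: storing the secrets compresses the rewrite.**

Write $\mathbf y=\mathsf{rewrite}(\mathbf x,I)$. Let $q_0$ store $(z,f)$ and predict fair coins on $Q$. After the first $8\kappa$ tokens it knows $a$, hence $u$, hence every share and every token in $P_1$.

Before a position $i\in P_2$, it has seen hints for all bits of $k_{\min J}$, for some $J\in\mathsf{Right}(i)$. It removes their masks and computes $b_i$, which is possible because $\min J>i$.

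Thus $q_0$ runs in polynomial time and has no loss outside $Q$. We take $T$ large enough to admit it. By (9),

$$L_N(q_0;\mathbf y)\le\Lambda+KN\rho+O(\log n)+\frac{Nn}{K}\le N\Big(D-\frac{2n}{K}\Big)+O(\log n).\tag{10}$$

**Claim 3: for every $f$, inequality (3) holds for at least $3/4$ of all $z$.**

We first show that every $i\in P$ is unpredictable in $\mathsf{rewrite}(\mathbf x^\circ,I)$.

For $i\in P_2$, fix the tokens on $Q$. All tokens emitted before $i$ are efficiently computable from these and the bits $b_j$ with $j\ne i$. Predicting $b_i$ would distinguish $G(k)$ from uniform.

For $i\in P_1$, take an interval $J$ witnessing that $i$ is locked, and choose one lost share in $J$ for each bit of $v_J$. Fix $k$ and all other tokens on $Q$. Then $v_J$ is uniform and every other key $v_{J'}$ is fixed. None of the chosen shares is emitted before $i$. The preceding tokens are therefore efficiently computable from the fixed data and the bits $G(v_J)_j$ with $j\ne i$. The token at $i$ is $G(v_J)_i$ XOR a fixed bit, so predicting it would again break $G$.

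Now replace $\mathsf{Ext}(z,a)$ in the real source by an independent uniform seed $e$. The resulting document is computationally indistinguishable from $\mathbf x^\circ$, so the positions in $P$ remain unpredictable in its rewrite. By Lemma A.1 and (9), for at least $3/4$ of all $z$, every $T$-time model with $|q|\le\Lambda-4\kappa$ has

$$L_N(q;\mathbf y)\ge N(D-n/K-1).$$

This exceeds (10) because $n/K\ge8\kappa=\omega(\log n)$. Every minimizer is therefore longer than $\Lambda-4\kappa\ge N(D-6n/K)$.

**Claim 4: for every $z$, the source is $C$-exhausted for at least half of all $f$.**

Let $p_0$ compute the layout, predict fair coins on $Q\cup P_2$, and calculate every other token from its prefix. It has constant length, runs in a fixed polynomial time, and has loss $|Q|+|P_2|$. We need only compare it with $T'$-time models $p$ of length at most $L_{KN}(p_0;\mathbf x)$, which is polynomial in $n$.

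First consider $i\in P_2$. A hint at a position $j<i$ involves a key with index at most $j$. The source prefix before $i$ is thus efficiently computable from $(z,f,a,k_i)$. The pair $(k_i,b_i)$ is pseudorandom and independent of $a$, so position $i$ is unpredictable for every choice of secrets. By (5), for large $n$,

$$H_{P_2}(p;\mathbf x)\ge|P_2|-\frac1{KN}.$$

Writing $\Gamma_p=KN\big(|Q|-H_Q(p;\mathbf x)\big)$, we deduce

$$L_{KN}(p;\mathbf x)-L_{KN}(p_0;\mathbf x)\ge|p|-\Gamma_p-|p_0|-1.\tag{11}$$

Next we bound $\Gamma_p$ for a fixed $p$ and uniform $f$. Let $\Phi(x)=\prod_{j\in Q}2p(x_j\mid x_{<j})$. In the ideal document, each token in $Q$ is a fair coin given $k$ and all earlier tokens. The partial products therefore form a martingale, and $\mathbb E\,\Phi(\mathbf x^\circ)=1$.

Draw $KN$ documents $\mathbf x^1,\dots,\mathbf x^{KN}$ from the real source, conditioned on having distinct nonces. By symmetry each nonce is still uniform, so each document has the law of $\mathbf x$. Jensen's inequality gives

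$$2^{\Gamma_p}\le\mathbb E\prod_{t=1}^{KN}\Phi(\mathbf x^t).$$

The values of a uniform $f$ at $KN$ distinct points are independent and uniform. After averaging over $f$, the documents are thus distributed as independent ideal documents conditioned on distinct nonces. That event has probability at least $1-(KN)^22^{-8\kappa}\ge1/2$. Hence $\mathbb E_f\,2^{\Gamma_p}\le2$, and for every real $\theta$,

$$\Pr_f\big[\Gamma_p\ge|p|+\theta\big]\le2^{1-\theta-|p|}.\tag{12}$$

We use (12) twice. With $\theta=3$, Kraft's inequality shows that, except with probability $1/4$, all the models have $\Gamma_p<|p|+3$. By (11), $p_0$ is then within $|p_0|+4$ bits of optimal.

With $\theta=-|p_0|-1$, the probability that some model longer than $C$ does at least as well as $p_0$ is at most

$$2^{|p_0|+2}\sum_{|p|>C}2^{-|p|}.$$

This is the tail of a convergent series that does not depend on $n$, so it is at most $1/4$ for a large constant $C$. Enlarging $C$ so that $C\ge|p_0|+4$ and $p_0$ runs in time $n^C$ proves the claim.

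A uniform pair $(z,f)$ satisfies the conclusions of both Claim 3 and Claim 4 with probability at least $1/4$. Any such pair gives the required source. □

### B.4 PROOF OF PROPOSITION 6.2

*Proof.* Put $t=\lfloor n/K\rfloor-18\kappa$ and $\Lambda=N(n-12\kappa)$, and let $z\in\{0,1\}^\Lambda$. The source is $\mathbf x=(a,y_1,v,y_2)$, where:

- $a$ is uniform on $\{0,1\}^{8\kappa}$;
- $(y_1,v)$ consists of the first $t+\kappa$ bits of $G(\mathsf{Ext}(z,a))$, with $|v|=\kappa$;
- $y_2$ consists of the first $n-9\kappa-t$ bits of $G(v)$.

Let $I$ delete $v$. Only the tokens of $y_2$ can be displaced, so $D_w(I)\le(1-1/K)n+9\kappa+1$. Call a model *short* if its length is at most $\Lambda-4\kappa$. Every other model is longer than $N(n-16\kappa)$.

**Claim 1: the source is exhausted for at least $3/4$ of all $z$.**

Let $p_0$ predict fair coins on $(a,y_1,v)$ and compute $y_2$. It has constant length, and

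$$L_{KN}(p_0;\mathbf x)=|p_0|+KN(9\kappa+t)\le|p_0|+8\kappa KN+N(n-17\kappa).$$

Every model loses at least $8\kappa$ bits per document on $a$. For large $n$, every model that is not short is therefore worse than $p_0$.

Apply Lemma A.1, with time bound $T'$, to the positions of $(y_1,v)$. For at least $3/4$ of all $z$, every short model $p$ has $L_{KN}(p;\mathbf x)\ge|p|+KN(9\kappa+t)-1$. For these secrets, $p_0$ is within $|p_0|+1$ bits of optimal, and every minimizer has length at most $|p_0|+1$.

**Claim 2: the rewrite has no short minimizer for at least $3/4$ of all $z$.**

When $\mathsf{Ext}(z,a)$ is replaced by an independent uniform seed, $(a,y_1,y_2)$ is pseudorandom. By Lemma A.1, for at least $3/4$ of all $z$, every short model has codelength at least $N(n-\kappa-1)$ on the rewrite. A model that stores $z$ achieves the smaller codelength

$$\Lambda+O(\log n)+8\kappa N=N(n-4\kappa)+O(\log n).$$

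At least half of all secrets satisfy both claims, and any of them proves the proposition. □
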